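# Stabilization of Information Agents under Arbitrary Distribution: How Many Agents Does It Take to Break a Logic Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of cooperative information agents is judged against its superagent, whose logic program is the union of the agents' programs. Many systems share one superagent. We call a program *k-robust* if it weakly stabilizes however it is distributed among at most $k$ agents, allowing replicated definitions and arbitrary initial input databases. For finite ground programs with $n$ defined atoms we prove the following.

- If some distribution fails, then one with at most $n+1$ agents fails, and $n-O(\log n)$ agents may be needed. If each definition mentions at most $d$ defined atoms, for fixed $d\ge2$, the worst-case number is $\Theta(\log n)$.
- Robustness forces speed. For $6\le k\le\sqrt n$, every two-agent distribution of a $k$-robust program settles within $2^{O(n\log k/k^2)}$ rounds, and $2^{\Omega(n/k^2)}$ rounds can occur. The worst case is polynomial in $n$ exactly when $k=\Omega(\sqrt n)$.
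- Deciding $k$-robustness is PSPACE-complete for every fixed $k\ge2$. Deciding whether it holds for all $k$ is coNP-complete.

## 1 Introduction

Dung, Hanh and Thang (2005) model an information agent as an acyclic logic program that reads sensors and periodically receives the conclusions of other agents. A system of such agents is correct if its beliefs converge to a stable model of the superagent, which has all the rules and all the sensors.

The superagent describes what is to be computed. It does not record how many agents there are, which agent holds which definition, which definitions are replicated, or what the agents were initially told. These are deployment decisions, and they may change while the rules stay the same. We therefore ask: *when is stabilization a property of the superagent alone, and how does the answer depend on the number of agents?*

For a finite program and an unlimited number of agents, the answer parallels a classical one for circuits with feedback: a three-valued evaluation must decide every atom (Brzozowski and Seger 1995; Mendler et al. 2012). Our main subject is a limited number of agents, which to our knowledge has not been studied. An agent sends its conclusions together, in one message. So with $k$ agents, every agent's beliefs are assembled from at most $k$ snapshots. A program can exploit this without knowing how it has been divided.

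We determine how many agents it takes to defeat such a program. We then show that tolerating additional agents limits how long a computation can last. In a long run, some round of messages can be pieced together from later messages. A few additional agents can record the pieces and replay them, which traps the system in a loop. This ties stabilization time to the cover-free families used in group testing. We prove the connection in both directions.

Section 2 recalls the model. Section 3 gives examples, definitions and results. Section 4 discusses related work. The longer proofs are in the appendices.

## 2 Preliminaries: Logic Programs and Information Agents

A *program* $P$ is a set of ground clauses $a\leftarrow L_1,\dots,L_s$, where the $L_i$ are literals. The *definition* of $a$ consists of the clauses with head $a$, and $body(a)$ is the set of atoms in their bodies. The *dependency graph* has an edge from $a$ to each atom of $body(a)$. A program is *bounded* if all its definitions are finite, and *acyclic* if its dependency graph has no infinite path.

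A set $M$ of atoms is a *stable model* if it is the least model of the program obtained by deleting every clause that negates an atom of $M$, and then deleting the remaining negative literals (Gelfond and Lifschitz 1988). An acyclic program has exactly one stable model. It is the unique assignment in which an atom is true exactly when one of its clauses has a true body.

The following notions are from Dung et al. (2005). An *agent* $A_i$ has an acyclic program $IDB_i$, sensed atoms $HBE_i$, input atoms $HIN_i$, and an initial state. The sets $head(IDB_i)$, $HBE_i$ and $HIN_i$ are disjoint, and $HB_i$ is their union. A *state* of the agent assigns truth values to its sensed and input atoms. Its *model* is the stable model of $IDB_i$ together with the atoms true in the state.

A *multiagent system* is a finite collection of agents such that:

- agents that define the same atom have the same definition of it;
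- every input atom is defined or sensed by some agent;
- no sensed atom is defined by any agent.

There is a *link* $j\leadsto i$ if $A_j$ defines or senses some input atoms of $A_i$. Using the link overwrites all those inputs with their values in the current model of $A_j$. An *environment change* updates sensed atoms at all agents that sense them. A *run* is an infinite sequence of such transitions, starting from the initial states, that uses every link infinitely often and has finitely many environment changes. We let a system without links idle.

A run is *convergent* if for each atom $a$, all agents with $a\in HB_i$ eventually keep one common value for $a$. The system is *weakly stabilizing* if every run converges to a stable model of $\bigcup_i IDB_i\cup E$, where $E$ is the final set of true sensed atoms. It is *stabilizing* if, in addition, the models eventually stop changing in every run. The two notions coincide when there are finitely many atoms.

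We cut the part of a run after its last environment change into consecutive *rounds* $1,2,\dots$. Each round is a shortest segment that uses every link. The run *settles within $t$ rounds* if no state changes after round $t$. We write $\log$ for $\log_2$.

## 3 Examples and Problem Formalization

**Example 3.1.** Two routers each have an uplink, and a switch $c$ determines which of them may fall back on the other:
$$r_1\leftarrow up_1\qquad r_1\leftarrow c,r_2\qquad r_2\leftarrow up_2\qquad r_2\leftarrow\neg c,r_1 .$$
The program is cyclic, but every environment cuts the cycle. By Proposition 3.1 below, it stabilizes in every distribution.

**Example 3.2.** Consider $a\leftarrow\neg b$ and $b\leftarrow\neg a$. With two agents, each must hold one clause, and they agree on a stable model after the first message.

Now let $A_1$ and $A_2$ both define $a$, with opposite initial values of $b$, and let $A_3$ define $b$. Under the repeated schedule $1\leadsto3,\ 3\leadsto1,\ 2\leadsto3,\ 3\leadsto2$, the agents $A_1$ and $A_2$ disagree forever. The superagent's program has not changed.

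### 3.1 Problem Formalization

Let $H=head(P)$ be the set of *defined atoms*, and let $Env$ be the set of all other atoms of $P$. An *environment* is a set $E\subseteq Env$.

**Definition 3.1.** A *distribution* of $P$ is a multiagent system in which $\bigcup_i IDB_i=P$, $\bigcup_i HBE_i=Env$, and every atom of $IDB_i$ belongs to $HB_i$. The initial sensed values come from one environment. The initial input values are arbitrary.

Each $IDB_i$ then consists of the complete definitions of the atoms in some set $S_i\subseteq H$. We say that $A_i$ *hosts* these atoms. The restriction of its model to $S_i$ is its *output*.

Conversely, take finitely many sets that cover $H$ and each induce an acyclic subprogram. They give a *standard* distribution, in which the host of $S$ senses all of $Env$ and has the inputs
$$in(S)=\Big(H\cap\bigcup_{a\in S}body(a)\Big)\setminus S .$$

Throughout, we consider only programs that have a distribution. For a finite program this means that $a\notin body(a)$ for all $a$.

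**Definition 3.2.** $P$ is *$k$-robust* if all its distributions with at most $k$ agents are weakly stabilizing. It is *robust* if it is $k$-robust for every $k$.

All programs in our lower bounds have two-agent distributions, so for $k\ge2$ their $k$-robustness is not vacuous. We establish it using the following observation.

**Lemma 3.1.** *Consider a run of a distribution with at most $k$ agents, at a point when round $t$ has been completed. The values that an agent holds for defined atoms all come from at most $k$ outputs, each produced no earlier than the start of round $t$.*

*Proof.* Take the agent's own current output and, for each incoming link, the sender's output at the last use of that link. ∎

### 3.2 Robust Programs

Fix an environment $E$. An *interpretation* is a map $w:H\to\{0,1\}$, which we also identify with its set of true atoms. Put $T(w)(a)=1$ exactly when some clause for $a$ has a body true in $w\cup E$. Define
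$$V_0(a)=\{0,1\},\qquad Q_t=\prod_{a\in H}V_t(a),\qquad V_{t+1}(a)=\{T(w)(a):w\in Q_t\}.$$
These sets are nonempty and decrease with $t$. Let $V(a)=\bigcap_{t<\omega}V_t(a)$ and $Q=\prod_aV(a)$. An atom $a$ is *open* if $V(a)=\{0,1\}$. For a bounded program, $V$ is the ultimate Kripke–Kleene model of Denecker et al. (2002).

**Definition 3.3.** $P$ is *decisive* if, for every environment $E$, the set $Q$ has a single element $w$, and $w\cup E$ is a stable model of $P\cup E$.

**Proposition 3.1.** *Decisive programs are robust. If a decisive program is finite and has $n$ defined atoms, every run of every distribution settles within $n+1$ rounds.*

*Proof.* After round 1, all copies of environment atoms are correct. We claim that after round $t+1$, every value held for a defined atom $a$ lies in $V_t(a)$. This is trivial for $t=0$. Once it holds for $t$, the hosts of $a$ give it values in $V_{t+1}(a)$, and one round later so do all other agents that hold $a$. Hence every run converges to $w\cup E$. In the finite case $V_n=V$. ∎

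Bounded acyclic programs are decisive, by induction on the height of an atom in the dependency graph. The proposition thus includes the weak stabilization theorem of Dung et al., and it also covers Example 3.1. For finite programs it has a converse.

**Theorem 3.1.** *For a finite program with $n$ defined atoms, being robust, being $(n+1)$-robust and being decisive are equivalent.*

*Proof.* See Appendix A.

Example 3.2 needs $n+1$ agents for $n=2$. The next example shows that the bound is asymptotically exact.

**Example 3.3.** Let $n\ge8$, $\ell=\lceil\log n\rceil$ and $m=n-\ell-1$. Write $[b=v]$ for the conjunction of literals saying that $b_1,\dots,b_\ell$ spell $v$ in binary. Take the clauses
$$b_j\leftarrow z\quad(1\le j\le\ell),\qquad a_v\leftarrow[b=v]\quad(1\le v\le m),\qquad z\leftarrow a_1,\dots,a_m .$$
There is a two-agent distribution in which one agent hosts the $b_j$ and the other hosts the rest. Every atom is open, so the program is not robust.

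One output makes at most one $a_v$ true. By Lemma 3.1, with fewer than $m$ agents every host of $z$ finds it false after round 1. Then the $b_j$ become false everywhere, followed by the $a_v$. The limit $\emptyset$ is stable, because every clause has a positive body atom. So the program is $(n-\lceil\log n\rceil-2)$-robust.

Far fewer agents suffice when definitions are short. A program has *fan-in* $d$ if $|body(a)\cap H|\le d$ for every $a$. It has *degree* $\Delta$ if every defined atom has at most $\Delta$ defined neighbours in the dependency graph, ignoring directions.

**Theorem 3.2.**

1. *There is an absolute constant $c$ with the following property. A finite program with $n\ge2$ defined atoms and fan-in $d\ge1$ is decisive whenever it is $\lceil c\,d^2\,8^d\log n\rceil$-robust.*
2. *A bounded, possibly infinite, program of degree $\Delta$ is decisive whenever it is $q4^q$-robust, where $q=\Delta^2+1$.*

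*Proof.* See Appendix B.

The logarithm in the first part is necessary, already for fan-in 2.

**Example 3.4.** For $m\ge3$, let $G_m(z',z)$ consist of the clauses
$$h_i\leftarrow z'\quad(1\le i\le m),\qquad g_{ij}\leftarrow h_i,\neg h_j\quad(1\le i<j\le m),$$
together with a binary tree of conjunctions whose leaves are the $g_{ij}$ and whose root is $z$. It has fan-in 2 and $m^2-1$ defined atoms.

Suppose there are $k$ agents and $2^k\le m$. Then some $h_i$ and $h_j$ with $i<j$ have the same set of hosts. These hosts compute equal values for the two atoms. A host of $g_{ij}$ either computes both atoms or always receives them together. So it finds $g_{ij}$ false after round 1, and eventually $z$ is false everywhere, whatever happens to $z'$.

In the program $G_m(z,z)$, all atoms then become false, and $\emptyset$ is stable. Yet every atom is open. Separating the $h_i$ from the other atoms gives a two-agent distribution. After padding with facts, we obtain for each $n\ge8$ a program of fan-in 2 with $n$ defined atoms that is $\lfloor\frac12\log n\rfloor$-robust but not robust.

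For infinite programs, a bound on fan-in cannot replace the bound on degree.

**Example 3.5.** Let $P=\bigcup_{m\ge3}G_m(z_{m+1},z_m)$, with disjoint sets of auxiliary atoms. This program is bounded and has fan-in 2, and it has a two-agent distribution as before.

With $k$ agents, each $z_m$ with $m\ge2^k$ is eventually false everywhere. Once $z_{m+1}$ stays false, all atoms of $G_m$ become false. So every run converges to the stable model $\emptyset$. Thus $P$ is robust although all its atoms are open.

### 3.3 Speed of Stabilization

Robustness is defined without reference to time. Nevertheless, it bounds the time that stabilization can take.

**Definition 3.4.** A sequence $C_1,\dots,C_L$ of sets is *$r$-cover-free* if no $C_t$ is contained in the union of at most $r$ later members. In particular, all members are nonempty. For $r\ge1$, let $\lambda(N,r)$ be the greatest length of such a sequence of subsets of an $N$-element set.

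**Theorem 3.3.**

1. *Let $P$ be finite with $n$ defined atoms, and let $m\ge2$ and $r\ge1$. If $P$ is $(m+m(m-1)r)$-robust, then every run of every distribution with $m$ agents settles within*
$$2m(m-1)\,\lambda(2n,r)+1$$
*rounds.*
2. *For all $N\ge1$ and $k\ge2$, some finite $k$-robust program with $2N$ defined atoms has a two-agent distribution with a run whose state changes in round $\lambda(N,k)$.*

*Proof.* See Appendix C.

For $k\ge6$, let $\tau(n,k)$ be the least number of rounds within which all runs of all two-agent distributions of finite $k$-robust programs with at most $n$ defined atoms settle. The number of clauses is not restricted. The theorem gives
$$\lambda(\lfloor n/2\rfloor,k)\ \le\ \tau(n,k)\ \le\ 4\lambda(2n,\lfloor k/2\rfloor-1)+1 .\tag{1}$$

**Corollary 3.1.**

1. *For $6\le k\le\sqrt n$, we have $2^{n/(8k^2)}\le\tau(n,k)\le2^{O(n\log k/k^2)}$.*
2. *For $k(n)\ge6$, the function $\tau(n,k(n))$ is polynomially bounded if and only if $k(n)=\Omega(\sqrt n)$.*
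3. *If a finite program with $n$ defined atoms is $2m^2\lceil\sqrt{2n}\,\rceil$-robust, where $m\ge2$, then all runs of its $m$-agent distributions settle within $O(m^2n)$ rounds.*

*Proof.* See Appendix C.

There are thus two different thresholds. Tolerating a suitable constant times $\sqrt n$ agents already forces linear stabilization time on two agents. By Example 3.3, tolerating almost $n$ agents does not force robustness.

### 3.4 Deciding Robustness

**Theorem 3.4.** *For finite ground programs:*

1. *robustness is coNP-complete;*
2. *for each fixed $k\ge2$, $k$-robustness is PSPACE-complete. Hardness holds even for programs that have a two-agent distribution and no environment atoms.*

*Proof.* See Appendix D.

## 4 Related Works and Conclusions

The closest earlier results concern circuits with feedback. Malik (1994) analyzed them by ternary simulation and showed the associated test to be coNP-complete. Brzozowski and Seger (1995) relate ternary simulation to behavior under arbitrary gate and wire delays. Mendler et al. (2012) prove it exact for stabilization under up-bounded non-inertial delays. Üresin and Dubois (1990) characterize convergent asynchronous iterations on finite domains by nested product sets.

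The equivalence of "robust" and "decisive" for finite programs, and the first part of Theorem 3.4, are counterparts of those results. We claim no novelty for the idea behind them. In those works the division into components is given. Our contribution concerns all divisions into a limited number of components: the bounds on the number of agents, the bounds on time, and the second part of Theorem 3.4.

Jaggard et al. (2015) and Dolev et al. (2016) show that two stable states rule out guaranteed convergence when stateless nodes may act simultaneously. Example 3.2 shows that this is false for two agents in the present model. Dolev et al. also prove PSPACE-completeness of a stabilization problem for one given protocol. Our reduction must control every distribution among $k$ agents at once. Gadouleau et al. (2024) compare Boolean network update modes in which components read values from different past states. Their hierarchy is not indexed by a number of agents.

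Cover-free families go back to Kautz and Singleton (1964). The exponents $N/r^2$ and $N\log r/r^2$ are the classical lower and upper bounds for them (D'yachkov and Rykov 1982; Ruszinkó 1994; Füredi 1996). Lemma C.1 adapts the classical arguments to sequences. Using codes to stop a coalition from assembling a new codeword is the idea of frameproof codes (Boneh and Shaw 1998). The random graph in Appendix B is a standard disperser (Sipser 1988).

Several questions remain. A factor $\log k$ separates the exponents in Corollary 3.1. We do not claim that the dependence on $d$ in Theorem 3.2, or on $m$ in Theorem 3.3, is optimal. The failing distributions built for Theorems 3.1–3.3 use replication and chosen initial inputs, and forbidding either gives a different problem. Finally, Example 3.5 shows that a characterization of all robust infinite programs must go beyond decisiveness.

## Appendix A Proof of Theorem 3.1

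**Lemma A.1.** *Let $P$ be bounded and fix $E$.*

1. *$V(a)=\{T(w)(a):w\in Q\}$ for every $a\in H$.*
2. *If $Q=\{w\}$ and $w\cup E$ is not stable, then any standard distribution started in $E$ with inputs taken from $w$ fails to be weakly stabilizing.*

*Proof.* Choose $t$ such that $V_t$ and $V$ agree on $a$ and on the finite set $body(a)\cap H$. Then $V(a)=V_{t+1}(a)$, and $Q_t$ and $Q$ have the same restrictions to $body(a)\cap H$. This proves part 1.

If $Q=\{w\}$, part 1 gives $T(w)=w$. Every output then agrees with $w$, so a run without environment changes converges to $w\cup E$. ∎

By Proposition 3.1 and Lemma A.1, it remains to construct a nonconvergent run with $n+1$ agents in an environment $E$ that has an open atom. The environment stays fixed.

Say that $a$ *feels* $h$ if two members of $Q$ that differ only at $h$ give different values of $T(\cdot)(a)$. Both atoms are then open, and $h\in body(a)$. Since $Q$ is a finite product, on $Q$ the value $T(w)(a)$ depends only on the atoms that $a$ feels. In particular, every open atom feels some atom.

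Let $U$ be a strongly connected component of this relation on the open atoms from which no edge leaves. Fix $\rho\in U$. For each $a\in U\setminus\{\rho\}$, let its *parent* $p(a)$ be the next atom on a shortest path from $a$ to $\rho$. Let $w_a\in Q$ be one of two interpretations witnessing that $a$ feels $p(a)$.

Take the standard distribution with one agent for each defined atom other than $\rho$, and two agents $R_0,R_1$ for $\rho$. Choose the initial inputs as follows:

- $R_\beta$ takes them from some $w\in Q$ with $T(w)(\rho)=\beta$;
- the host of $a\in U\setminus\{\rho\}$ takes them from $w_a$;
- the other agents take them from any member of $Q$.

By Lemma A.1, every value ever held for a defined atom $a$ lies in $V(a)$.

Call a state of the system *ready* if every host of an atom $a\in U$ has its initial values for the atoms that $a$ feels, except possibly for $p(a)$ when $a\ne\rho$. In a ready state, $R_\beta$ outputs $\beta$. The output of the host of $a\in U\setminus\{\rho\}$ is a fixed bijective function of its stored value of $p(a)$.

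We can therefore give any $h\in U\setminus\{\rho\}$ either output value. We send messages along the path from $\rho$ to $h$ in the tree of parents, starting at the appropriate $R_\beta$. These messages preserve readiness.

Now take any link, and let $h$ be the atom that it carries. We can use it and return to a ready state:

- If readiness prescribes no value of $h$ at the receiver, simply use the link.
- If it prescribes $\beta$ and $h\ne\rho$, then $h\in U$. First make the host of $h$ output $\beta$, and then use the link.
- If it prescribes $\beta$ and $h=\rho$, use the link, and then let $R_\beta$ send to the same receiver.

Going through all links cyclically gives a run with infinitely many ready states. In each of them $R_0$ and $R_1$ disagree. ∎

## Appendix B Proof of Theorem 3.2

We construct agents that can restore one another's inputs while continuing to disagree. Write $B(a)=body(a)\cap H$ and $[K]=\{1,\dots,K\}$.

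**Lemma B.1.** *Suppose the dependency graph on $H$ has a proper colouring with $\chi$ colours. Fix $E$. Let $w_1,\dots,w_K$ be interpretations, let $H_1,\dots,H_K$ be sets with union $H$, and let $\Gamma\subseteq[K]^2$. Assume that:*

1. *for every $i$ and $a\in H_i$, there is $j$ with $(i,j)\in\Gamma$, $B(a)\subseteq H_j$ and $T(w_j)(a)=w_i(a)$;*
2. *for some $i,i'$, an atom $\rho\in H_i\cap H_{i'}$ has $w_i(\rho)\ne w_{i'}(\rho)$.*

*Then some distribution with at most $\chi|\Gamma|$ agents has a nonconvergent run.*

*Proof.* For $(i,j)\in\Gamma$ and a colour $c$, put
$$S_{ijc}=\{a\in H_i:\ a\text{ has colour }c,\ B(a)\subseteq H_j,\ T(w_j)(a)=w_i(a)\}.$$
The nonempty sets $S_{ijc}$ cover $H$ and contain no dependency edges, so they give a standard distribution. Start the host of $S_{ijc}$ with inputs from $w_j$. Its output then agrees with $w_i$.

We serve the agents one at a time. To serve the host of $S_{ijc}$, first use all links into it. Then use again those links whose senders host a set $S_{jlc'}$ with first index $j$. The outputs of these senders agree with $w_j$. By condition 1, their sets cover $in(S_{ijc})\subseteq H_j$. So the served agent returns to its initial state, and no other agent has changed.

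Serving all agents cyclically gives a run that returns to its initial state infinitely often. By conditions 1 and 2, two hosts of $\rho$ disagree in that state. ∎

**Proof of part 1.** Every subgraph of the dependency graph on $H$ has a vertex with at most $2d$ neighbours. So $\chi=2d+1$ colours suffice.

Suppose $P$ is not decisive in $E$. If no atom is open, apply Lemma A.1(2) to the colour classes. Otherwise fix an open atom $\rho$ and put
$$\delta=2^{-d},\qquad\varepsilon=\frac{\delta}{4d},\qquad K=\Big\lceil\frac8\delta\ln(4n)\Big\rceil,\qquad D=\frac{16}{\varepsilon\delta}=64\,d\,4^d .$$

*The interpretations.* Choose $w_1,\dots,w_K$ independently and uniformly from $Q$. For $\beta\in V(a)$, the event $T(w_j)(a)=\beta$ has probability at least $\delta$, by Lemma A.1 and the bound on fan-in. The same holds for each of the two events $w_j(\rho)=\beta$.

By the Chernoff bound, any one of these events occurs for fewer than $\delta K/2$ indices with probability at most $e^{-\delta K/8}\le1/(4n)$. There are at most $2n+2<4n$ events. Fix a choice in which each occurs for at least $\delta K/2$ indices.

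*The graph.* Give each $i\in[K]$ a list of $D$ independent uniform successors in $[K]$. Fix $I,J\subseteq[K]$ with $|I|\ge\varepsilon K/2$ and $|J|\ge\delta K/4$. The probability that no edge goes from $I$ to $J$ is at most $e^{-D\varepsilon\delta K/8}=e^{-2K}$. Since $4^Ke^{-2K}<1$, some $\Gamma$ with $|\Gamma|\le DK$ has an edge from $I$ to $J$ for every such pair.

*The sets.* Put $H_i^0=H$ and
$$H_i^{t+1}=\{a:\ \text{some }j\text{ has }(i,j)\in\Gamma,\ B(a)\subseteq H_j^t,\ T(w_j)(a)=w_i(a)\}.$$
These sets decrease with $t$. We claim that for each $t$, every atom is missing from at most $\varepsilon K$ of them.

This is clear for $t=0$. Assume it for $t$, and fix $a$ and $\beta\in V(a)$. The set
$$J=\{j:\ T(w_j)(a)=\beta,\ B(a)\subseteq H_j^t\}$$
has at least $\delta K/2-d\varepsilon K=\delta K/4$ elements. No edge goes to $J$ from $I=\{i:w_i(a)=\beta,\ a\notin H_i^{t+1}\}$. Hence $|I|<\varepsilon K/2$. Summing over $\beta$ proves the claim for $t+1$.

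As $H$ is finite, the sets reach limits $H_i$, and these satisfy condition 1. They cover $H$ because $\varepsilon<1$. Each value of $\rho$ occurs in at least $\delta K/2>\varepsilon K$ of the interpretations, which gives condition 2. Lemma B.1 now yields a failing distribution with at most $(2d+1)DK=O(d^28^d\log n)$ agents. ∎

**Proof of part 2.** Greedily colour $H$ with $q=\Delta^2+1$ colours, so that distinct atoms at distance at most 2 in the undirected dependency graph on $H$ get different colours. As before, Lemma A.1(2) lets us assume that some atom is open.

For each map $f$ from colours to $\{0,1\}$, define $w_f\in Q$ by giving every open atom of colour $c$ the value $f(c)$. The atoms of $B(a)$ have distinct colours. So every member of $Q$ agrees on $B(a)$ with some $w_f$.

By Lemma A.1(1), the conditions of Lemma B.1 hold for these $2^q$ interpretations, with every $H_f=H$ and with $\Gamma$ containing all pairs. This gives at most $q4^q$ agents. ∎

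## Appendix C Proof of Theorem 3.3 and Corollary 3.1

**Proof of Theorem 3.3(1).** Fix a run of a distribution with $m$ agents, and let $E$ be its final environment. After round 1 all copies of environment atoms are correct. They stay correct throughout the construction below.

*Choosing a round.* For a link $\ell$, let $Z_\ell$ be the set of defined atoms that it carries. Let $\mu_\ell(t)\subseteq Z_\ell\times\{0,1\}$ record their values in the last message on $\ell$ in round $t$.

Call $t$ *bad for $\ell$* if $\mu_\ell(t)$ is not contained in the union of at most $r$ sets $\mu_\ell(t')$ with $t'\ge t+2$. The messages of the bad rounds of one parity form an $r$-cover-free sequence of subsets of $H\times\{0,1\}$. So at most $2\lambda(2n,r)$ rounds are bad for $\ell$. There are at most $m(m-1)$ links. Hence some round
$$t\le2m(m-1)\lambda(2n,r)+1$$
is bad for no link.

For each $\ell$, we can therefore partition $Z_\ell$ into at most $r$ nonempty sets $Z_{\ell q}$, and choose rounds $t_{\ell q}\ge t+2$, such that $\mu_\ell(t_{\ell q})$ agrees with $\mu_\ell(t)$ on $Z_{\ell q}$.

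Suppose that some state changes after round $t$. Choose $t^*>t$ such that this change and all the rounds $t_{\ell q}$ occur by the end of round $t^*$. We derive a contradiction to the assumed robustness.

*Adding recorders.* Let $\sigma$ be the state of the system at the end of round $t$. Form a new distribution from the old agents, started in $\sigma$, and one *recorder* for each pair $(\ell,q)$. The recorder hosts $Z_{\ell q}$, senses $Env$, and has the inputs $in(Z_{\ell q})$. Its program is acyclic, being part of the program of the sender of $\ell$. There are at most $m+m(m-1)r$ agents in all.

Keep the environment at $E$, and repeat the following four steps forever.

1. Use every link into a recorder.
2. Repeat the transitions of rounds $t+1,\dots,t^*$ among the old agents. For each recorder $(\ell,q)$, where $\ell$ has sender $A_j$, insert the following transitions whenever the required link exists.
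   - Until $\mu_\ell(t_{\ell q})$ is sent, each old agent that sends to $A_j$ immediately sends to the recorder as well.
   - When $\mu_\ell(t_{\ell q})$ is sent, $A_j$ sends to the recorder. The recorder receives nothing more until the next step 1.
3. Use every link from a recorder to an old agent.
4. Go through the old links in the order of their last use in round $t$. For each link $\ell$, let its recorders send to the receiver of $\ell$.

Every link is used in every repetition, so this is a run.

*The run does not converge.* Suppose the old agents begin a repetition in $\sigma$. They receive nothing from recorders in steps 1 and 2, so they evolve exactly as in the original run.

Consider a recorder $(\ell,q)$ at the moment when it stops listening. Each of its inputs is either an input of $A_j$ or an atom hosted by $A_j$. An atom of the first kind has been written at $A_j$ during step 2, because round $t+1$ has been completed. The recorder received the same writes. An atom of the second kind has just been sent to the recorder by $A_j$.

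So the recorder agrees with $A_j$ on $in(Z_{\ell q})$, and by acyclicity it agrees with $A_j$ on $Z_{\ell q}$. Its output throughout steps 3 and 4 is therefore the restriction of $\mu_\ell(t)$ to $Z_{\ell q}$.

Step 4 thus replays the last messages of round $t$ in their original order. These messages overwrite every defined input of every old agent, and they restore $\sigma$. By induction, every repetition begins with the old agents in $\sigma$ and contains the same change of an input value. The run is not convergent, which is the desired contradiction. ∎

**Proof of Theorem 3.3(2).** Let $C_1,\dots,C_L\subseteq[N]$ be $k$-cover-free, with $L=\lambda(N,k)$. These sets are distinct and nonempty.

Use atoms $x_u,y_u$ for $u\in[N]$. Write $[x=C]$ for the conjunction saying that $x_u$ is true exactly for $u\in C$, and define $[y=C]$ likewise. Take the clauses
$$y_u\leftarrow[x=C_t]\quad(t\le L,\ u\in C_t),\qquad x_u\leftarrow[y=C_t]\quad(t<L,\ u\in C_{t+1}).$$
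To make every atom defined, add the clauses $x_u\leftarrow y_1,\neg y_1$ and $y_u\leftarrow x_1,\neg x_1$, which never apply.

Fix a run with at most $k$ agents. Let $X_t$ be the following statement: from some point on, in every output, the set of indices of true $x$-atoms is empty or contained in one $C_s$ with $s\ge t$. Define $Y_t$ in the same way for the $y$-atoms. The clauses give $Y_1$ directly.

Assume $Y_t$. By Lemma 3.1, the indices of the true $y$-atoms held by an agent eventually lie in a union of at most $k$ sets $C_s$ with $s\ge t$. By cover-freeness, they cannot form a set $C_{t'}$ with $t'<t$. Hence $X_{t+1}$ holds. The same argument shows that $X_t$ implies $Y_t$.

So $X_{L+1}$ and $Y_{L+1}$ hold, and the run converges to $\emptyset$. This model is stable, because every clause has a positive body atom. The program is therefore $k$-robust.

Now let $A_1$ host the $x$-atoms and $A_2$ the $y$-atoms, with both initial inputs representing $C_1$. Alternate $1\leadsto2$ and $2\leadsto1$. After round $t<L$, both inputs represent $C_{t+1}$. In round $L$ they become empty. ∎

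**Lemma C.1.**

1. *For $r\ge2$, put $h=\lfloor r/2\rfloor$ and $s=\lceil N/h^2\rceil$. Then $\lambda(N,r)\le h+\sum_{i\le s}\binom Ni$.*
2. *$\lambda(N,r)\ge2^{\lfloor N/(2r)\rfloor/r}$.*
3. *If $p$ is prime and $p^2\le N$, then $\lambda(N,r)\ge p^{\lceil p/r\rceil}$.*

*Proof.* (1) Scan an $r$-cover-free sequence from its end, starting with $W=\emptyset$. If $|C_t\setminus W|>N/h$, call $t$ *large* and replace $W$ by $W\cup C_t$. Fewer than $h$ indices are large.

For any other $t$, split $C_t\setminus W$ into $h$ parts of size at most $s$. Some part is contained in no later member, since otherwise fewer than $2h$ later members would cover $C_t$. The parts chosen for different indices are distinct, which gives the bound.

(2) Put $v=\lfloor N/(2r)\rfloor$. We may assume $v\ge1$. Build a sequence by repeatedly prepending a $v$-element set that is not covered by at most $r$ sets already chosen. When this stops, at length $L$, every $v$-element set is so covered. Hence
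$$L^r\binom{rv}{v}\ \ge\ \binom Nv\ \ge\ 2^v\binom{rv}{v}.$$

(3) Following Kautz and Singleton, take the graphs of all polynomials over $\mathbb F_p$ of degree less than $\lceil p/r\rceil$. Each graph has $p$ points, and two of them share fewer than $p/r$ points. ∎

**Proof of Corollary 3.1.** (1) The lower bound follows from inequality (1) and Lemma C.1(2), because $\lfloor n/(4k)\rfloor\ge n/(8k)$ in the stated range.

For the upper bound, apply Lemma C.1(1) with $N=2n$ and $r=\lfloor k/2\rfloor-1$. Then $h=\Theta(k)$ and $s=O(n/k^2)$, and
$$\sum_{i\le s}\binom Ni\le(eN/s)^s\le(eh^2)^s .$$

(2) Suppose $k(n)=\Omega(\sqrt n)$. Since $\tau$ does not increase with $k$, we may assume $k(n)\le\sqrt n$ for large $n$. Part 1 then gives a polynomial bound.

Otherwise $k(n)/\sqrt n\to0$ along a subsequence. By Bertrand's postulate there is a prime $p=\Theta(\sqrt n)$ with $p^2\le\lfloor n/2\rfloor$. Inequality (1) and Lemma C.1(3) give $\tau(n,k(n))\ge p^{p/k(n)}=n^{\omega(1)}$ along that subsequence.

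(3) Take $r=2\lceil\sqrt{2n}\,\rceil$ in Theorem 3.3(1), and note that $m+m(m-1)r\le m^2r$. In Lemma C.1(1) we have $s=1$, so $\lambda(2n,r)=O(n)$. ∎

## Appendix D Proof of Theorem 3.4

**Proof of part 1.** By Theorem 3.1, it suffices to consider decisiveness. A certificate that $P$ is not decisive consists of an environment $E$ and one of the following:

- an interpretation $w$ with $T(w)=w$ such that $w\cup E$ is not stable;
- nonempty sets $W(a)\subseteq\{0,1\}$, not all singletons, together with, for each $a$ and $\beta\in W(a)$, some $w\in\prod_hW(h)$ with $T(w)(a)=\beta$.

Induction on $t$ gives $w\in Q_t$ in the first case and $W(a)\subseteq V_t(a)$ in the second. So the certificates are sound. By Lemma A.1(1), one exists whenever $P$ is not decisive. They can be checked in polynomial time.

For hardness, take a nonempty DNF formula over environment atoms. Write $z\leftarrow\theta$ for each of its terms $\theta$, and add $a\leftarrow\neg z,\neg b$ and $b\leftarrow a$. If the formula is true in $E$, then $Q$ has the single element $\{z\}$, and $\{z\}\cup E$ is stable. Otherwise $a$ and $b$ are open. So the program is robust exactly when the formula is a tautology. ∎

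**Proof of part 2.**

*Membership.* A distribution with at most $k$ agents has a description of polynomial size. It has finitely many states, and any state consistent with an environment may be chosen as initial.

Hence $P$ fails to be $k$-robust exactly when some such distribution, in some environment $E$, has a closed walk of communication transitions that uses all links and on which one of the following holds:

- the state changes;
- the agents' models are not the restrictions of one stable model of $P\cup E$.

The walk can be guessed one transition at a time in polynomial space. Savitch's theorem gives membership in PSPACE.

*A hard problem.* Given a circuit for a partial map $f$ on $\{0,1\}^s$, with an output bit that tells whether $f$ is defined, it is PSPACE-hard to decide whether $f$ has an infinite orbit.

To see this, pair the configuration of a polynomial-space decider with a clock long enough for it to halt. Let $f$ advance both, with halted configurations left unchanged. At the last clock value, $f$ returns to the initial configuration and clock 0 if the configuration is accepting, and is undefined otherwise. An infinite orbit exists exactly when the machine accepts.

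We construct a program that is $k$-robust exactly when $f$ has no infinite orbit. This suffices, since PSPACE is closed under complement.

*The encoding.* For $c\in\{0,1\}^s$, let $e(c)$ list the truth values at $c$ of all conjunctions of at most $k^2$ literals. Position 0 holds the empty conjunction, whose value is 1. The length of $e(c)$ is polynomial for fixed $k$.

Let $g_1,\dots,g_L$, with $L\ge1$, be the gates in topological order of a circuit of fan-in 2 that computes from $c$ the definedness bit and, when $f(c)$ is defined, $e(f(c))$. For $0\le\ell\le L$, the *valid words of layer $\ell$* are
$$W_\ell(c)=(e(c),g_1(c),\dots,g_\ell(c)).$$
Identify a word with the set of positions holding 1. Then the following holds.

> (∗) A valid word contained in the union of at most $k^2$ valid words of the same layer equals one of them.

Indeed, suppose $W_\ell(c)$ differs from each of these words $W_\ell(c')$. For each $c'$, choose a literal that is true at $c$ and false at $c'$. The position of their conjunction belongs to $W_\ell(c)$ and to none of the others.

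Count layers modulo $L+1$, and give each word a *successor* in the next layer. The successor of $W_\ell(c)$ is $W_{\ell+1}(c)$ for $\ell<L$. The successor of $W_L(c)$ is $W_0(f(c))$ if $f(c)$ is defined. In all other cases, including all invalid words, the successor is the zero word.

Validity is a conjunction of constraints on at most $k^2+1$ bits each. These constraints mention every position, and one of them says that bit 0 is 1. Each bit of the successor is the conjunction of validity, a function of at most two bits, and, in layer $L$, the definedness bit. It therefore has a CNF of polynomial size, computable in polynomial time.

*The program.* For each layer $\ell$ and position $u$, take atoms $p_{\ell u},q_{\ell u}$ and the clause $q_{\ell u}\leftarrow\neg p_{\ell u}$.

Write the CNF for bit $u$ of the successor of a word of layer $\ell-1$ over the atoms $q_{\ell-1,v}$. For each disjunction in it, add a clause with head $p_{\ell u}$ whose body is the negation of that disjunction. Thus $p_{\ell u}$ is false exactly when that successor bit is 1. The clauses include $p_{\ell u}\leftarrow\neg q_{\ell-1,0}$.

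There is a two-agent distribution in which $A_1$ hosts the $p$-atoms and $A_2$ hosts the $q$-atoms.

*Suppose $c$ has an infinite orbit.* Start $A_1$ with $W_0(c)$ in layer 0 and zero words in the other layers. Alternate $1\leadsto2$ and $2\leadsto1$. Each round replaces every layer by the successor of the preceding layer. A single nonzero word travels around the layers forever, so the run is not convergent.

*Suppose there is no infinite orbit.* Define the *rank* of a valid word as the number of successor steps that take it to zero. Fix a run of any distribution with at most $k$ agents.

Let $R_t$ be the following statement: from some point on, in every output and every layer $\ell$, the set of $u$ with $p_{\ell u}$ false is empty or contained in one valid word of layer $\ell$ and rank at most $t$. This holds when $t$ is the largest rank, because an agent computes all its $p$-atoms of one layer from a single word.

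Assume $R_t$ with $t\ge1$. By Lemma 3.1, the false $p$-atoms that an agent holds in one layer eventually lie within at most $k$ valid words of rank at most $t$. The same is then true of the true $q$-atoms in each output. By Lemma 3.1 again, the true $q$-atoms that an agent holds in one layer eventually lie within at most $k^2$ such words.

If these atoms form a valid word, that word has rank at most $t$ by (∗). So in every case the successor is zero or has rank at most $t-1$. This proves $R_{t-1}$.

We conclude that $R_0$ holds. The run therefore converges to the model in which all $p$-atoms are true and all $q$-atoms are false. In the reduct by this model, the clauses for the $q$-atoms are deleted, and each $p_{\ell u}\leftarrow\neg q_{\ell-1,0}$ becomes a fact. So the model is stable, and the program is $k$-robust. ∎
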